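# Instance-Optimal Estimation of Rényi Entropy of Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Validating a source of randomness requires a lower bound on its Rényi entropy, computed from dependent samples. For Markov chains on $K$ states, Obremski and Skorski (ISIT'20) proved that order $\alpha$ requires $\Omega(K^{2-1/\alpha})$ samples. They bounded the cost of the plug-in estimator on dense chains by $\tilde O(K^2)$, and asked how to do better.**

**We determine the sample complexity of each irreducible chain separately, for collision entropy, min-entropy and all other integer orders $\alpha\ge2$. It is given by an explicit formula, and the hardest alternative always boosts a single transition. One polynomial-time estimator, which assumes neither reversibility nor mixing, gives a valid lower confidence bound on every chain. Up to any fixed additive error, it needs only a logarithmic factor more samples than the best estimator designed for the chain at hand. For rapidly mixing chains and error probability at most $1/K$, the factor is constant. For every non-integer order $\alpha>1$, no such estimator exists.**

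**The main tool is a concentration inequality for the Perron root of a random nonnegative matrix, which needs no symmetry and no spectral gap.**

***Index Terms*—Sample Complexity, Markov Chains, Rényi Entropy, Instance Optimality**

## I. Introduction

Collision entropy and min-entropy bound from below how many nearly uniform bits can be extracted from a source. When a physical generator is validated [4], they have to be estimated from one sequence of dependent outputs. An overestimate compromises security, and the evaluator rarely knows the mixing properties of the device.

Existing finite-sample bounds concern the worst chain in a class. Kamath and Verdú [12] analysed reversible chains, and showed that uniform accuracy is impossible without mixing assumptions. Han et al. [10] found the complexity $K^2/\log K$ for the Shannon entropy rate of reversible chains. Skórski [17] determined the cost of learning all transitions of finite-memory binary sources with bounded bias. Sethi et al. [16] give instance-dependent bounds for sequential tests on Markov data, which are optimal in the limit of vanishing error probability.

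Our starting point is the work of Obremski and Skorski [14]. By boosting one transition of the uniform chain, they proved the lower bound $\Omega(K^{2-1/\alpha})$. They also gave the upper bound $\tilde O(K^2)$ for the plug-in estimator when all transition probabilities are $\Omega(1/K)$, and left open how to improve on it.

We show that their one-transition perturbation, applied at the right place, gives the correct sample complexity of *every* chain.

### A. Estimation for IID Samples

For independent samples, integer orders cost $\Theta(K^{1-1/\alpha})$ and non-integer orders $\alpha>1$ cost $K^{1-o(1)}$ [1]. Sharp recent bounds appear in [2], [18], [20]. For integer orders, the alphabet size in the upper bound can be replaced by $e^{\mathbf H_\alpha}$ [13], [18]. For Markov chains the entropy does not control the cost in this way, because a rare transition matters greatly if it closes a likely path into a cycle.

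### B. Our Results and Techniques

We observe $X_0,\dots,X_n$ from an irreducible chain on $K\ge2$ states, started at an arbitrary state. Its transition matrix is $M$ and its stationary distribution is $\pi$. Let
$$T=\max_{x,i}\mathbb E_x\tau_i,\qquad \tau_i=\min\{t\ge1:X_t=i\}.$$
Throughout, $1<\alpha\le\infty$, $\beta=1-1/\alpha$, $0<\epsilon\le1$, $0<\delta\le1/4$ and $L=\log(K/\delta)$.

An estimator is *$\delta$-sound* if it exceeds the entropy rate $\mathbf H_\alpha(M)$ with probability at most $\delta$, for every irreducible $M$ and every initial state. For a path $\gamma$ with $|\gamma|$ edges, $M(\gamma)$ is the product of its transition probabilities.

**Definition 1** (Cost of a Chain). For $0<h<\mathbf H_\alpha(M)$ let
$$w_i=\max_j\Big(\sum_{\gamma:j\to i}\big[e^{\beta h(|\gamma|+1)}M(\gamma)\big]^\alpha\Big)^{1/\alpha},\qquad W=W(M,h)=\max_i\frac{w_i}{\pi_i}.$$
The sum is over paths that start at $j$ and visit $i$ exactly once, at their end. For $\alpha=\infty$ the $\ell_\alpha$ norm is a maximum.

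The empty path gives $w_i\ge e^{\beta h}$. Informally, a hidden transition of probability $1/w_i$ out of state $i$ can pull the entropy rate down to $h$.

**Theorem 1** (Lower Bound for Every Chain). *Let $0<h<\mathbf H_\alpha(M)$. There is an irreducible $M'$ with $\mathbf H_\alpha(M')\le h$, obtained by moving mass within one row of $M$ onto one entry, with the following property. If, from every initial state, a test accepts with probability at least $1/2$ under $M$ and at most $\delta$ under $M'$, then*
$$n\ge\tfrac14\max\big\{(1-e^{-\beta h})\,W\log(1/\delta),\ T\big\}.$$

**Theorem 2** (Matching Upper Bound). *Let $\alpha\in\{2,3,\dots\}\cup\{\infty\}$. There is a polynomial-time estimator $\hat H\ge0$, using only the sample and $K,\alpha,\epsilon,\delta$, such that for every irreducible $M$ and every initial state:*

*a) For any $n$, with probability at least $1-\delta$ we have $\hat H\le\mathbf H_\alpha(M)$. On the same event, for all $\ell$ and $x$, a run of $\ell$ steps from state $x$ has Rényi entropy at least $\ell\hat H-2\log n$.*

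*b) If $0<h<\mathbf H_\alpha(M)$ and*
$$n\ge C_\alpha\big(\epsilon^{-2-1/\alpha}\,W+T\big)\log(K/\delta),$$
*then $\hat H\ge h-\epsilon$ with probability at least $1-\delta$.*

**Corollary 1** (Instance Optimality). *Fix $\epsilon$ and an order as in Theorem 2. Suppose that some $\delta$-sound estimator, possibly designed for $M$, exceeds $h>\epsilon$ with probability at least $1/2$ on $n$ steps of $M$, from every initial state. Then $\hat H\ge h-\epsilon$ with probability $1-\delta$ on $O(nL)$ steps. If $\delta\le1/K$ and $T=O(W)$, then $O(n)$ steps suffice.*

*Proof.* Soundness forces $h<\mathbf H_\alpha(M)$. Apply Theorem 1 to the test "the output exceeds $h$", and then apply Theorem 2. □

The condition $T=O(W)$ holds whenever the mixing time is $O(e^{\beta h})$; see Section II-F.

The theorems also cover ordinary estimation. Take $h=\mathbf H_\alpha(M)-\epsilon$. Then $\hat H$ has error at most $2\epsilon$, while Theorem 1 applies to any estimator with error below $\epsilon/2$ on just the two chains $M$ and $M'$. Table I evaluates $W$ in three cases.

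| Chains | $W(M,\mathbf H_\alpha-\epsilon)$ |
|---|---|
| reversible | $\Theta(e^{\beta\mathbf H_\alpha}/\pi_{\min})$ |
| all entries $\Theta(1/K)$ | $\Theta(K^{2-1/\alpha})$ |
| all entries $\Omega(1/K)$ | $O(K^2)$, attained for each $\alpha$ |

TABLE I: The cost for fixed $2\le\alpha\le\infty$ and fixed $\epsilon<\mathbf H_\alpha(M)$.

This answers the question of [14] for integer orders. Their lower bound is attained, up to $\log K$, on all chains in the second row, reversible or not. On the whole class covered by their upper bound, even collision entropy requires $\Omega(K^2)$ samples.

The restriction on the order in Corollary 1 is necessary.

**Theorem 3** (Non-Integer Orders). *Let $1<\alpha<\infty$ not be an integer.*

*a) There is a $\delta$-sound estimator satisfying Theorem 2b) with $W$ replaced by $K^{2/\alpha}W$.*

*b) There are $c,\epsilon>0$ such that for every large even $K$ there are a level $h$ and a family $\mathcal F$ of chains with the following two properties.*

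- *Each $M\in\mathcal F$ has its own $(1/K)$-sound estimator that outputs $h$ with probability at least $1-1/K$ on $O(K^{2-2c}\log K)$ steps of $M$.*
- *Any $(1/4)$-sound estimator that reaches $h-\epsilon$ with probability at least $1/2$ on every $M\in\mathcal F$ needs more than $K^{2-c}$ steps.*

Our techniques:

- We count repetitions of each transition, and add fictitious repetitions to the *single* transition where they lower the entropy most. Padding every transition instead leads to the factor $K^{2/\alpha}$ above.
- We replace the true rows of a matrix by their estimates one at a time, and control each entry of its resolvent by a supermartingale. This gives Theorem 4, which applies to matrices that are far from normal. Following a resolvent through rank-one updates is an idea familiar from spectral sparsification of symmetric matrices [5].

## II. Preliminaries

### A. Notation

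Logarithms are natural, and inequalities between matrices are entrywise. We write $B_i$ for row $i$ of $B$, $B^{(i)}$ for $B$ with row $i$ set to zero, and $\rho(B)$ for the spectral radius. The entrywise power is $B^{\diamond\alpha}$, the standard basis vectors are $e_i$, and $N^{\underline\alpha}=N(N-1)\cdots(N-\alpha+1)$. For $B\ge0$ and $\lambda>\rho(B)$, the resolvent is
$$G_\lambda(B)=(\lambda I-B)^{-1}=\sum_{\ell\ge0}\lambda^{-\ell-1}B^\ell.$$

### B. Entropy Rates

A distribution $p$ has Rényi entropy $-\beta^{-1}\log\|p\|_\alpha$. The entropy rates of a chain are [15], [12]
$$\mathbf H_\alpha(M)=-\frac{\log\rho(M^{\diamond\alpha})}{\alpha-1},\qquad \mathbf H_\infty(M)=-\max_{\mathcal C}\frac{\log M(\mathcal C)}{|\mathcal C|}.\tag{1}$$
The maximum is over closed paths, and is attained on a simple cycle. We also use (1) for nonnegative matrices that are not stochastic. Both expressions decrease as entries grow.

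For finite $\alpha$, expanding the resolvent in paths gives
$$w_i^\alpha=\max_jG_\lambda(A^{(i)})_{ji},\qquad A=M^{\diamond\alpha},\quad\lambda=e^{-(\alpha-1)h}.\tag{2}$$
For $\alpha=\infty$, erasing cycles shows that $w_i$ is attained on a simple path.

### C. Le Cam's Method

We use a one-sided form of the two-point method. Suppose that $M'$ agrees with $M$ outside row $i$, and that $M'_i\ge(1-p)M_i$. Let $V=\#\{0\le t<n:X_t=i\}$. Comparing the probabilities of individual paths gives
$$\Pr\nolimits_{M'}[E]\ge\mathbb E_M\big[(1-p)^V\mathbf 1_E\big]\tag{3}$$
for any common initial distribution and any acceptance event $E$, possibly randomized.

### D. Perturbation Theory

**Lemma 1** (Rank-One Perturbations). *Let $B\ge0$, $\lambda>\rho(B)$ and $G=G_\lambda(B)$, and let $x,y$ be nonnegative vectors. Then $\rho(B+xy^\top)<\lambda$ if and only if $y^\top Gx<1$. In that case*
$$G_\lambda(B+xy^\top)=G+\frac{Gxy^\top G}{1-y^\top Gx}.$$

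*Proof.* Group the terms of the resolvent series by their number of factors $xy^\top$. The result is $G+\sum_{r\ge0}(y^\top Gx)^rGxy^\top G$. □

Fix a positive vector $b$. For $a>0$ define the *padded spectral radius*
$$\rho_a(B)=\max_{i,j}\rho\big(B+a\,b_i\,e_ie_j^\top\big).$$
This is a structured pseudospectral radius, related to the stability radii of positive systems [11].

Let $g_\lambda(B)=G_\lambda(B)\operatorname{diag}(b)$. Its largest entry decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ runs over $(\rho(B),\infty)$. By Lemma 1,
$$\rho_a(B)\text{ is the unique }\lambda>\rho(B)\text{ with }\max_{j,k}g_\lambda(B)_{jk}=1/a.\tag{4}$$
Monotonicity of the spectral radius also gives $\rho_a(sB)\le s\rho_a(B)$ for $s\ge1$.

### E. Coupling

Let $Z\ge0$ have mean $\mu>0$. A *size-biased* version $Z^*$ satisfies $\mathbb E[Zf(Z)]=\mu\,\mathbb Ef(Z^*)$ for all bounded $f$. We call $Z$ *$d$-fine* if some coupling has $Z^*\le Z+d$ on the event $Z\le2$. The zero variable also counts as $d$-fine. The next lemma adapts the size-bias method for concentration [9], [8].

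**Lemma 2.** *Let $0<\kappa\le1/8$, $d\le\kappa^2/2$ and $\theta=\kappa/d$. If $Z$ is $d$-fine with mean $\mu\le1$, and $\bar Z=\min(Z,2)$, then*
$$\mathbb E\exp\big(\theta(\bar Z-e^\kappa\mu)\big)\le1,\qquad\mathbb E\exp\big(\theta(e^{-2\kappa}\mu-Z)\big)\le1.$$

*Proof.* Let $0\le t\le\theta$. We always have $\min(Z^*,2)\le\bar Z+d$, so
$$\mathbb E[\bar Ze^{t\bar Z}]\le\mathbb E[Ze^{t\bar Z}]\le\mu e^\kappa\,\mathbb Ee^{t\bar Z}.$$
Integrating this bound on the derivative of $\log\mathbb Ee^{t\bar Z}$ proves the first claim. That claim implies $\Pr[Z>2]\le e^{-\theta/2}\le\kappa/2$, and hence $\Pr[Z\le2]\ge e^{-\kappa}$.

Two decreasing functions of $Z$ are nonnegatively correlated. Therefore
$$\mathbb E[Ze^{-tZ}]=\mu\,\mathbb Ee^{-tZ^*}\ge\mu e^{-\kappa}\,\mathbb E[e^{-tZ}\mathbf 1_{Z\le2}]\ge\mu e^{-2\kappa}\,\mathbb Ee^{-tZ}.$$
Integration proves the second claim. □

**Lemma 3** (Weighted Collision Counts). *Let $N_1,\dots,N_K$ be the counts in $m$ independent draws from a distribution $p$. Let $1\le\alpha\le m$ be an integer, $R\ge2\alpha^2$ and $u\in[0,1]^K$. Then $Z=R^{-\alpha}\sum_ju_jN_j^{\underline\alpha}$ is $(6\alpha^2/R)$-fine.*

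*Proof.* The variable $Z$ is a weighted sum of indicators that an ordered tuple of $\alpha$ distinct draws shows only the symbol $j$. To obtain $Z^*$, choose a uniform tuple, choose $j$ with probability proportional to $u_jp_j^\alpha$, and overwrite the tuple with $j$.

Only $N_j$ can increase, and by at most $\alpha$. Since $(N+1)^{\underline\alpha}-N^{\underline\alpha}=\alpha N^{\underline{\alpha-1}}$ and $u_j\le1$,
$$Z^*-Z\le\alpha^2R^{-\alpha}\big(u_j^{1/\alpha}(N_j+\alpha)\big)^{\alpha-1}.$$
If $Z\le2$, then $u_j(N_j-\alpha)_+^\alpha\le2R^\alpha$. Thus
$$u_j^{1/\alpha}(N_j+\alpha)\le2^{1/\alpha}R+2\alpha\le2^{1/\alpha}R(1+1/\alpha),$$
which gives $Z^*-Z\le2e\alpha^2/R$. □

### F. Chernoff-Type Bounds for Visit Counts

The following lemma is a standard renewal estimate; compare [17, Theorem 9].

**Lemma 4.** *Let $\ell\ge T$. From any initial state, the number of visits to $i$ at times $1,\dots,\ell$ lies in $[\ell\pi_i/4,\,5\ell\pi_i]$ with probability at least $1-3e^{-\ell/(4T)}$.*

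*Proof.* Write $\tau=\tau_i$. We have $\tau^k\le k\sum_{t=0}^{\tau-1}(\tau-t)^{k-1}$. The Markov property and induction give $\mathbb E_x\tau^k\le k!\,T^{k-1}\mathbb E_x\tau$. With $\theta=1/(2T)$ it follows that
$$\mathbb E_xe^{\theta\tau}\le1+2\theta\,\mathbb E_x\tau\le2,\qquad\mathbb E_xe^{-\theta\tau}\le1-\tfrac\theta2\mathbb E_x\tau.$$
The time $\sigma_k$ of the $k$-th visit is a first hitting time plus $k-1$ independent return times, each of mean $1/\pi_i\le T$. Hence
$$\Pr[\sigma_k>\ell]\le2e^{2\theta(k-1)/\pi_i-\theta\ell},\qquad\Pr[\sigma_k\le\ell]\le e^{\theta\ell-\theta(k-1)/(2\pi_i)}.$$
Take $k=\lceil\ell\pi_i/4\rceil$ in the first bound. In the second, take $k-1=\lfloor5\ell\pi_i\rfloor\ge4\ell\pi_i$. □

For an aperiodic chain and $x\ne i$, one has $\pi_i\mathbb E_x\tau_i=\sum_{t\ge0}\big((M^t)_{ii}-(M^t)_{xi}\big)$ [3]. This sum is at most $2t_{\rm mix}$, where $t_{\rm mix}$ is the total variation mixing time at distance $1/4$. So $T\le2t_{\rm mix}/\pi_{\min}$, whereas $W\ge e^{\beta h}/\pi_{\min}$.

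## III. Results and Proofs

### A. Perron Roots of Random Matrices

In this subsection $\hat A$ is any random nonnegative $K\times K$ matrix with independent rows and mean $A$, and $b$ is a fixed positive vector. Put
$$Z_i(u)=\hat A_iu/b_i,\qquad\mu_i(u)=A_iu/b_i.$$

**Theorem 4** (Concentration of the Padded Spectral Radius). *Let $0<\kappa\le1/8$. Suppose that $Z_i(u)$ is $\kappa^2/(7L)$-fine for all $i$ and all $u\in[0,1]^K$. Then, with probability at least $1-\delta/2$,*
$$e^{-4\kappa}\rho_1(A)\le\rho_2(\hat A)\le e^{4\kappa}\rho_4(A).$$

We first compute the effect of replacing one row.

**Lemma 5** (Row Replacement). *Let $B\ge0$ satisfy $B_i=A_i$ and $\rho_1(B)\le\lambda$. Put $g=g_\lambda(B)$ and $g^0=g_\lambda(B^{(i)})$, and define the vectors*
$$v=g^0e_i,\qquad u^{jk}=g_{ji}\,g^0e_k.$$
*They lie in $[0,1]^K$, and satisfy $\mu_i(v)<1$ and $\mu_i(u^{jk})\le1$.*

*Let $B'$ be $B$ with row $i$ replaced by $s\hat A_i$, where $s>0$. Then $\rho(B')<\lambda$ if and only if $sZ_i(v)<1$. In that case*
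$$g_\lambda(B')_{jk}-g_{jk}=Q\,Z_i(u^{jk})-\mu_i(u^{jk}),\qquad Q=\frac{s(1-\mu_i(v))}{1-sZ_i(v)}.\tag{5}$$

*Proof.* By (4), $0\le g^0\le g\le1$, so the vectors lie in $[0,1]^K$. By Lemma 1, the matrix $B^{(i)}+e_iy^\top$ has spectral radius below $\lambda$ exactly when $y^\top v/b_i<1$. In that case
$$g_\lambda(B^{(i)}+e_iy^\top)_{jk}=g^0_{jk}+g^0_{ji}\,\frac{y^\top g^0e_k/b_i}{1-y^\top v/b_i}.$$
Take $y^\top=A_i$. This gives $\mu_i(v)<1$, and the case $k=i$ gives $g_{ji}=g^0_{ji}/(1-\mu_i(v))$. Consequently $g_{jk}=g^0_{jk}+\mu_i(u^{jk})$, which shows that $\mu_i(u^{jk})\le1$.

Taking $y^\top=s\hat A_i$ instead gives $g_\lambda(B')_{jk}=g^0_{jk}+QZ_i(u^{jk})$. Subtracting proves (5). □

*Proof of Theorem 4.*

*1) The good event.* Call a random sequence $u_1,\dots,u_K\in[0,1]^K$ *admissible* if each $u_i$ depends only on the rows of $\hat A$ before row $i$, and $\mu_i(u_i)\le1$.

Fix such a sequence and an interval $J\subseteq\{1,\dots,K\}$. Apply Lemma 2 conditionally to each row in $J$, and then use Markov's inequality with $\theta\kappa=7L$. Each of the bounds
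$$e^{-2\kappa}\sum_{i\in J}\mu_i(u_i)-\kappa\ \le\ \sum_{i\in J}Z_i(u_i)\ \le\ e^\kappa\sum_{i\in J}\mu_i(u_i)+\kappa\tag{6}$$
fails with probability at most $e^{-7L}$, provided that $Z_i$ is truncated at $2$ in the upper bound. If the truncated bound holds for all one-point intervals, the truncation has no effect, because $e^\kappa+\kappa<2$. So (6) holds for all intervals with probability at least $1-2K^2e^{-7L}$.

Below we define $2(K^2+1)$ admissible sequences. We work on the event that (6) holds for all of them and all intervals. Its complement has probability at most $5K^4e^{-7L}\le\delta/2$.

In each of the two remaining steps, $B_t$ takes its first $t$ rows from $s\hat A$ and its other rows from $A$. Thus $B_0=A$ and $B_K=s\hat A$.

*2) The upper bound.* Let $s=e^{-3\kappa}$ and $\lambda=\rho_4(A)$. If $\rho_1(B_{i-1})\le\lambda$, let $v_i$ and $u_i^{jk}$ be the vectors of Lemma 5 for row $i$ of $B_{i-1}$. Otherwise set them to zero. This defines $K^2+1$ admissible sequences.

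We show by induction that $\rho_2(B_t)\le\lambda$. This is true for $t=0$. If it holds before time $t$, then Lemma 5 applies at every step $i\le t$. By (6) for one-point intervals,
$$1-sZ_i(v_i)\ge1-\kappa-e^{-2\kappa}\mu_i(v_i)\ge e^{-2\kappa}(1-\mu_i(v_i))>0.$$
Hence $\rho(B_i)<\lambda$, and $Q\le e^{-\kappa}$ in (5). Summing (5) and applying (6) gives, for all $j,k$,
$$g_\lambda(B_t)_{jk}\le\tfrac14+\sum_{i\le t}\big(e^{-\kappa}Z_i(u_i^{jk})-\mu_i(u_i^{jk})\big)\le\tfrac14+\kappa\le\tfrac12.$$
By (4), this completes the induction. At $t=K$ we obtain $\rho_2(\hat A)\le e^{3\kappa}\rho_4(A)$.

*3) The lower bound.* Let $s=e^{4\kappa}$. Resolvent entries may now become large, so we let the spectral parameter grow with them. Define $v_i$ and $u_i^{jk}$ by applying Lemma 5 to row $i$ of $B_{i-1}$ with the parameter
$$\lambda_i=\max_{0\le t<i}\rho_1(B_t).$$
This parameter depends only on earlier rows, so we obtain another $K^2+1$ admissible sequences.

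Let $\Lambda=\max_{0\le t\le K}\rho_1(B_t)$, and let $r$ be a time that attains it. By (4), $g_\Lambda(B_r)_{jk}=1$ for some $j,k$. For every $i>r$ we have $\lambda_i=\Lambda$ and $\rho(B_i)<\rho_1(B_i)\le\Lambda$. So (5) applies at all these steps with the same parameter $\Lambda$. By (6),
$$0<1-sZ_i(v_i)\le1+2\kappa-e^{2\kappa}\mu_i(v_i)\le e^{2\kappa}(1-\mu_i(v_i)),$$
and hence $Q\ge e^{2\kappa}$. The good event covers all choices of $r,j,k$, so
$$g_\Lambda(B_K)_{jk}\ge1+\sum_{i>r}\big(e^{2\kappa}Z_i(u_i^{jk})-\mu_i(u_i^{jk})\big)\ge1-\kappa e^{2\kappa}\ge\tfrac12.$$
By (4), $s\rho_2(\hat A)\ge\rho_2(B_K)\ge\Lambda\ge\rho_1(A)$. □

### B. Construction of the Hardest Alternative

We prove Theorem 1. Fix a state $i$, and let $j$ attain the maximum in $w_i$. Put $p=1/w_i<1$. Obtain $M'$ by replacing row $i$ with
$$M'_i=(1-p)M_i+p\,e_j^\top.$$
The new chain is irreducible.

**Claim 1** (Entropy Separation). *$\mathbf H_\alpha(M')\le h$.*

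*Proof.* For finite $\alpha$ we have $(M')^{\diamond\alpha}\ge A^{(i)}+p^\alpha e_ie_j^\top$. By (2) and Lemma 1, the right side has spectral radius at least $\lambda$. For $\alpha=\infty$, close the maximizing path $\gamma$ with the edge $i\to j$. The resulting cycle has weight at least $pM(\gamma)=e^{-h(|\gamma|+1)}$. □

**Claim 2** (Statistical Closeness). *A test as in Theorem 1 requires*
$$n\ge\frac{w_i-1}{4\pi_i}\log\frac1\delta\qquad\text{and}\qquad n\ge\frac14\max_x\mathbb E_x\tau_i.$$

*Proof.* Start both chains from $\pi$. Under $M$ we have $\mathbb EV=n\pi_i$, so $\mathbb E[V\mid E]\le2n\pi_i$. By (3) and Jensen's inequality,
$$\delta\ge\tfrac12(1-p)^{2n\pi_i}\ge\tfrac12\exp\Big(-\frac{2n\pi_i}{w_i-1}\Big).$$
The first bound follows because $\log\frac1{2\delta}\ge\frac12\log\frac1\delta$.

From any initial state, (3) also gives $\Pr_M[E,\,V=0]\le\delta$, so $\Pr_M[V\ge1]\ge1/4$. Applying this after one step shows that $\Pr_x[\tau_i\le n]\ge1/4$ for every $x$. Thus $\mathbb E_x\tau_i\le4n$. □

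Finally, $w_i-1\ge(1-e^{-\beta h})w_i$. Choose $i$ to attain $W$ or $T$, according to which term in Theorem 1 is larger. □

### C. Upper Bounds

We prove Theorem 2 and Theorem 3a). Put $\kappa=\beta\epsilon/9$. Let $R=42\alpha^2L/\kappa^2$ for finite integer $\alpha$, and $R=42L/\kappa^2$ otherwise.

*1) Obtaining independent rows.* Let $n_0=\lfloor n/25\rfloor$, and let $m_i$ be the number of visits to $i$ at times $1,\dots,n_0$. Take the first $m_i$ visits to $i$ at times $n_0+1,\dots,n-1$, and let $N_{ij}$ count how many of them are followed by $j$. If some $m_i<R$, or some state has too few later visits, the estimator *aborts* and outputs $0$.

Condition on $X_0,\dots,X_{n_0+1}$. As in [6], generate the rest of the path from $K$ independent infinite lists. List $i$ consists of independent draws from $M_i$, and each departure from $i$ uses its next entry. Unless the estimator aborts, $N_{ij}$ counts the symbol $j$ among the first $m_i$ entries of list $i$. We analyse these list counts, whose rows are independent multinomials. We never condition on the absence of an abort, and the output $0$ always satisfies Theorem 2a).

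If $n_0\ge16TL$, apply Lemma 4 to both parts of the path. The second part has length at least $20n_0$. With probability at least $1-\delta/2$, every state has enough later visits, and
$$m_i\ge n_0\pi_i/4\ge\frac{n_0}{4W}\,w_i\qquad\text{for all }i.\tag{7}$$

We also need a deterministic bound for finite $\alpha$. Let $A,\lambda$ be as in (2), and put $\lambda'=e^\kappa\lambda$. Lemma 1 gives $A_iG_\lambda(A^{(i)})e_i<1$, and the resolvent series gives $G_{\lambda'}(A^{(i)})\le e^{-\kappa}G_\lambda(A^{(i)})$. By Lemma 1 again,
$$G_{\lambda'}(A)_{ji}=\frac{G_{\lambda'}(A^{(i)})_{ji}}{1-A_iG_{\lambda'}(A^{(i)})e_i}\le\frac{e^{-\kappa}w_i^\alpha}{1-e^{-\kappa}}\le\frac{w_i^\alpha}\kappa.\tag{8}$$

*2) Integer orders.* Define
$$\hat A_{ij}=\frac{N_{ij}^{\underline\alpha}}{m_i^{\underline\alpha}},\qquad b_i=\frac{R^\alpha}{m_i^{\underline\alpha}},\qquad\hat\lambda=e^{4\kappa}\rho_2(\hat A),\qquad\hat H=\max\Big\{0,-\frac{\log\hat\lambda}{\alpha-1}\Big\}.$$
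This takes $K^2$ spectral radius computations. The entries $\hat A_{ij}$ are the usual unbiased collision statistics [1], so $\mathbb E\hat A=A$. Lemma 3 verifies the hypothesis of Theorem 4. With probability at least $1-\delta/2$,
$$\rho(A)<\rho_1(A)\le\hat\lambda\le e^{8\kappa}\rho_4(A).\tag{9}$$
In particular $\hat H\le\mathbf H_\alpha(M)$.

For the finite-length statement, we may assume $\hat H>0$. By (4) and (9), $\hat\lambda^{-\ell-1}(A^\ell)_{xk}\,b_k\le1$ for all $\ell,x,k$. Therefore
$$\sum_k(A^\ell)_{xk}\le\hat\lambda^{\ell+1}\sum_km_k^\alpha\le\hat\lambda^\ell n^\alpha.$$
The left side is the sum of the $\alpha$-th powers of the probabilities of all $\ell$-step paths from $x$. Their entropy is thus at least $\ell\hat H-2\log n$.

For part b), suppose that $n_0\ge16R\kappa^{-1/\alpha}W$ and $n_0\ge16TL$. Then (7) gives $m_i\ge4R\kappa^{-1/\alpha}w_i$, and the estimator does not abort. Since $m_i^{\underline\alpha}\ge(m_i/2)^\alpha$, we get $b_i\le\kappa/(4w_i^\alpha)$. By (8) and (4), $\rho_4(A)\le\lambda'$. Now (9) yields $\hat\lambda\le e^{9\kappa}\lambda$, so $\hat H\ge h-\epsilon$.

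*3) Min-entropy.* Here we pad every transition, in the spirit of the confidence margins in [4]. Let
$$\tilde M_{ij}=e^\kappa\,\frac{\max(N_{ij},R)}{m_i},\qquad M^+_{ij}=\max\Big(M_{ij},\frac R{m_i}\Big),\qquad\hat H=\max\{0,\mathbf H_\alpha(\tilde M)\}.$$
By Bernstein's inequality, $|N_{ij}-m_iM_{ij}|$ exceeds $\frac\kappa2m_iM^+_{ij}$ with probability at most $2e^{-\kappa^2R/12}$. So $M^+\le\tilde M\le e^{2\kappa}M^+$ with probability at least $1-\delta/2$. On this event, for any order,
$$\mathbf H_\alpha(M^+)-2\kappa/\beta\le\mathbf H_\alpha(\tilde M)\le\mathbf H_\alpha(M).\tag{10}$$
This proves soundness.

Now let $\alpha=\infty$. Any path $\gamma$ can be closed by an edge of $\tilde M$ of weight at least $1/n$. Hence $M(\gamma)\le ne^{-\hat H|\gamma|}$, which is the finite-length statement.

Suppose that $n_0\ge4RW$ and $n_0\ge16TL$, so that $R/m_i\le1/w_i$ by (7). Call an edge *padded* if $M^+_{ij}>M_{ij}$. A simple cycle without padded edges has geometric mean weight at most $e^{-h}$. Cut any other simple cycle after each padded edge. Every piece is a path $\gamma$ as in Definition 1, ending at some state $i$, followed by a padded edge out of $i$. Its weight is at most $M(\gamma)/w_i\le e^{-h(|\gamma|+1)}$. Thus $\mathbf H_\infty(M^+)\ge h$, and (10) completes the proof of Theorem 2. □

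*4) Non-integer orders.* Use the estimator of step 3. We have $(M^+)^{\diamond\alpha}\le A+x\mathbf 1^\top$ with $x_i=(R/m_i)^\alpha$. Suppose that $n_0>4R(K^2/\kappa)^{1/\alpha}W$ and $n_0\ge16TL$. Then (7) and (8) give $\mathbf 1^\top G_{\lambda'}(A)x<1$. By Lemma 1, $\mathbf H_\alpha(M^+)\ge h-\kappa/(\alpha-1)$. Together with (10), this proves Theorem 3a). □

### D. Evaluating the Cost

We verify Table I. Let $\alpha\ge2$ and $h=\mathbf H_\alpha(M)-\epsilon$. The lower bounds in the first two rows follow from $W\ge e^{\beta h}/\pi_{\min}$.

*1) Reversible chains.* For finite $\alpha$, the matrix with entries $(\pi_i/\pi_j)^{\alpha/2}A_{ij}$ is symmetric and similar to $A$. Hence
$$G_\lambda(A)_{ji}\le\frac{(\pi_i/\pi_j)^{\alpha/2}}{\lambda-\rho(A)},\qquad\lambda-\rho(A)=\lambda\big(1-e^{-(\alpha-1)\epsilon}\big).$$
For $\alpha=\infty$, join a path $\gamma:j\to i$ to its reversal. This gives $M(\gamma)^2\le(\pi_i/\pi_j)e^{-2h|\gamma|}$. In both cases $w_i=O(e^{\beta h}\sqrt{\pi_i/\pi_{\min}})$, as required.

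*2) Entries $\Omega(1/K)$.* Let $j$ attain $w_i$. If $M_{ij}\ge1/w_i$, the proof of Claim 1 would give $\mathbf H_\alpha(M)\le h$. So $w_i=O(K)$. Also $T=O(K)$ and $\pi_i=\Omega(1/K)$, whence $W=O(K^2)$.

For tightness, take the uniform chain and replace its first row by $\frac12e_2^\top+\frac1{2K}\mathbf 1^\top$. For finite $\alpha$, the vector $x=(K^{\alpha/2},1,\dots,1)^\top$ satisfies $Ax\le2K^{-\alpha/2}x$. For $\alpha=\infty$, at least half the edges of any cycle have weight at most $1/K$. In both cases $e^{\beta h}=\Omega(\sqrt K)$.

The path $1\to2$ now gives $w_2\ge e^{2\beta h}/2=\Omega(K)$, while $\pi_2\le2/K$. So $W=\Omega(K^2)$. The alternative $M'$ of Theorem 1 also has entries $\Omega(1/K)$, since $p=O(K^{-1/2})$. Both chains therefore have constant spectral gap, and lie in the class considered in [14].

*3) Entries $\Theta(1/K)$.* Here $h=\log K-O(1)$, and the case $\alpha=\infty$ follows from step 2. For finite $\alpha$, the entries of a right Perron vector $x$ of $A$ are within a constant factor of each other. The matrix with entries $A_{kl}x_l/(\lambda x_k)$ is substochastic, so its first-passage weights from $j$ to $i$ sum to at most $1$. This says that $\lambda G_\lambda(A^{(i)})_{ji}\le x_j/x_i$. Hence $w_i=O(K^\beta)$ and $W=O(K^{2-1/\alpha})$.

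### E. Non-Integer Orders Admit No Instance-Optimal Estimator

We prove Theorem 3b) by moment matching, a standard method for such lower bounds [1], [10]. Fix an even integer $q>\alpha$, and put $c=1/(2q)$ and $r=4q$. Constants may depend on $\alpha$.

*1) The family.* The function $\phi(u)=\frac12\big((1+u)^\alpha+(1-u)^\alpha\big)$ is not a polynomial on $[-\frac12,\frac12]$. So some finitely supported signed measure on this interval annihilates $1,u,\dots,u^r$, but not $\phi$. Its normalized positive and negative parts are distributions $\nu_0,\nu_1$ with the same first $r$ moments. Label them so that $\phi_0<\phi_1$, where $\phi_z=\int\phi\,d\nu_z$. Put
$$h_z=\log K-\frac{\log\phi_z}{\alpha-1},\qquad\epsilon=\frac{h_0-h_1}5,\qquad h=h_0-2\epsilon.$$

Under prior $z$, split each row into $K/2$ fixed pairs of entries. Give each pair the values $(1\pm u)/K$, with independent $u\sim\nu_z$. By Hoeffding's inequality, with probability $1-o(1)$ every row has entropy within $\epsilon$ of $h_z$. The same then holds for the entropy rate, because $\rho(A)$ lies between the smallest and largest row sums of $A$. Let $\mathcal F$ consist of the outcomes of prior $0$ with this property.

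*2) One estimator for all of $\mathcal F$.* Let $n\le K^{2-c}$. Under prior $z$, a given path has probability
$$K^{-n}\prod\int(1+u)^{k_+}(1-u)^{k_-}\,d\nu_z(u).$$
The product is over all pairs in all rows, and $k_\pm$ count the uses of the two entries. This probability is the same for both priors unless some pair is used more than $r$ times.

All entries are at most $3/(2K)$. So with probability $1-o(1)$, no state is visited more than $m=\lceil2K^{1-c}\rceil$ times. The probability that some pair occurs more than $r$ times among the first $m$ draws of its row is at most $K^2(2m/K)^{r+1}=o(1)$. The two path distributions are therefore within $o(1)$ in total variation.

An estimator as in the second item of Theorem 3b) reaches $h-\epsilon$ with probability at least $1/2-o(1)$ under prior $0$. Since $h-\epsilon>h_1+\epsilon$, soundness bounds the same probability by $1/4+o(1)$ under prior $1$. This is a contradiction.

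*3) An estimator designed for $M\in\mathcal F$.* Let $\kappa$ be a small constant. Put $R=C\log K$ with $C$ large in terms of $\kappa$, and $m=\lceil2^{q+1}RK^{1-1/q}\rceil$. Observe $4Km=O(K^{2-2c}\log K)$ steps, and keep the first $m$ transitions out of each state. Output $0$ if there are too few. Under $M$ this has probability $o(1/K)$, because all entries are at least $1/(2K)$.

Let $p$ be a row of $M$, let $p'$ be the same row of the observed chain, and let $N_j$ be its counts. For $0\le s\le q$ define
$$F_s=K^{q-1}\sum_jp_j^{q-s}(p'_j)^s,\qquad\hat F_s=K^{q-1}\sum_jp_j^{q-s}\frac{N_j^{\underline s}}{m^{\underline s}}.$$
The number $F_0\in[1,2^q]$ is known to the estimator. For $s\ge1$, the variable $\hat F_s/\max(F_s,1)$ has the form in Lemma 3, with weights at most $2^qK^{s-1}(2R/m)^s\le1$. By Lemma 2 and a union bound, with probability at least $1-1/(2K)$,
$$|\hat F_s-F_s|\le3\kappa\max(F_s,1)\qquad\text{for all rows and all }s.\tag{11}$$

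Output $h$ if $|\hat F_s-F_0|\le3\kappa F_0$ for all rows and all $s$, and output $0$ otherwise. If the observed chain is $M$, then $F_s=F_0$, so (11) makes all these checks pass.

For an arbitrary chain, (11) and passing the checks imply $|F_s-F_0|=O(\kappa)$. Hence
$$K^{q-1}\|p'-p\|_q^q=\sum_{s=0}^q\binom qs(-1)^s(F_s-F_0)=O(\kappa).$$
Hölder's inequality gives $\|p'-p\|_\alpha=O(\kappa^{1/q})K^{1/\alpha-1}$, while $\|p\|_\alpha\ge K^{1/\alpha-1}$. For small enough $\kappa$, every row of the observed chain therefore has entropy at least $h$. Its entropy rate is then at least $h$, so the estimator is $(1/K)$-sound. □

## IV. Conclusions

For integer orders and min-entropy, $\tilde O(W+T)$ samples certify the entropy of any irreducible Markov chain up to a fixed additive error. Boosting one transition shows that $\Omega(W+T)$ are necessary. The estimator is thus optimal chain by chain, in the spirit of instance-optimal testing [19] and local two-point benchmarks [7]. Non-integer orders admit no such estimator.

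We have not determined the optimal dependence on $\epsilon$. A logarithmic gap also remains when $T$ is much larger than $W$ or the error probability is constant.
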